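# The resolution limit of spectral clustering with rank statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing the entries of a data matrix by their ranks protects spectral clustering against heavy tails. This paper shows that ranking also limits how small a recoverable community can be, and it determines how far that limit can be lowered by applying a score function to the ranks. We study $n\times n$ matrices with hierarchical block structure and make no moment or smoothness assumptions.

There are three main findings. First, the pass-to-ranks embedding of Cape, Yu, and Liao resolves communities down to size $n^{5/6}$ and, in the worst case, no further. In an example with four non-overlapping uniform distributions, it merges two communities below size $12^{-1/6}n^{5/6}$, although the raw data matrix separates them at any size much larger than $n^{1/2}$. Second, no deterministic score function improves on the order $n^{5/6}$, and neither does any random monotone one. Third, a random non-monotone score with no tuning parameters reaches size $n^{1/2}\log n$. No score chosen independently of the data does better, even in the logarithmic factor.

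## 1. Introduction and background

Spectral clustering groups the rows of a matrix of leading eigenvectors. A few extreme entries can dominate these eigenvectors, so weighted networks are often transformed entrywise before they are embedded. When the entry distributions are known, the transformation can be tailored to them (Perry et al., 2018; Gallagher et al., 2024). When they are unknown, one can estimate them under regularity conditions (Xu et al., 2020) or use a single transformation for all data sets.

Cape, Yu, and Liao (2024) take the last route. They replace each entry by its normalized rank among all entries. They prove that the resulting embedding is consistent when its smallest population singular value exceeds $n^{3/4+\nu}$ for some $\nu>0$. Liao and Cape (2025) sharpen the underlying noise bound to the optimal order $n^{1/2}$. The remaining question concerns the signal: how small can ranking make that singular value, and would another function of the ranks preserve more of it? Classical rank theory offers many candidates, including normal, Savage, and median scores (Hájek and Šidák, 1967).

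Ranking can shrink the signal because all blocks share one scale. The entries joining two communities of size $m$ form a fraction of order $m^2/n^2$ of the matrix. If few other entries have similar values, then their normalized ranks fill an interval of about that length, however well the raw values distinguish the two communities. The relevant eigenvalue is then of order $m^3/n^2$, which meets the noise level $n^{1/2}$ at $m=n^{5/6}$.

We call this a *resolution limit*, borrowing the term from the study of modularity (Fortunato and Barthélemy, 2007). Li and Peel (2026) describe how spectral methods merge small communities in unweighted graphs, where ranking plays no role. Distortions caused by pooled ranks are familiar in factorial designs (Blair et al., 1987). We know of no earlier lower bound on community size that covers all rank scores.

### 1.1 Overview and contributions of this paper

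Suppose that an entry inside a community exceeds an entry joining it to its closest neighbor with probability at least $1/2+\delta$. Define

$$
m_{\rm det}=n^{5/6}\delta^{-1/3},\qquad m_{\rm ran}=n^{1/2}\delta^{-1}\log n. \tag{1}
$$

We determine the following limits up to constant factors.

| Scores allowed | Smallest resolvable size | Attained by |
|---|---|---|
| Deterministic | $m_{\rm det}$ | Passing to ranks |
| Random and monotone | $m_{\rm det}$ | Passing to ranks |
| Random | $m_{\rm ran}$ | The tree score (Algorithm 2) |

Thus the choice made by Cape et al. (2024) is rate-optimal among deterministic scores, and a polynomial improvement requires giving up both determinism and monotonicity. The lower bounds allow scores that change arbitrarily with $n$. For scores with bounded kurtosis, they persist when any $o(n)$ leading eigenvectors are retained.

Several ingredients come from other areas. The tree score has the structure of the noise in the binary mechanism for private counting (Dwork et al., 2010; Chan et al., 2011). We bound its smallest signal eigenvalue by the averaging argument of Wegner (1981). The matching logarithm comes from a truncated Hilbert kernel, as in the study of triangular truncation by Kwapień and Pełczyński (1970). Proofs appear in Appendix A.

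### 1.2 Notation

Let $[n]=\{1,\dots,n\}$ and $N=n(n-1)/2$. The blocks $\mathcal G_1,\dots,\mathcal G_K$ partition $[n]$ and have sizes $n_k$. Node $i$ has label $g_i$, and $\Theta\in\{0,1\}^{n\times K}$ is the membership matrix. The set $\mathcal E_{kk'}$ consists of the $N_{kk'}$ unordered pairs with one node in $\mathcal G_k$ and the other in $\mathcal G_{k'}$.

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_{\rm F}$ for the Frobenius norm. Eigenvalues $\lambda_1,\lambda_2,\dots$ are ordered by decreasing magnitude. For a projection $P$, put $P^\perp=I-P$. Limits are taken as $n\to\infty$.

## 2. Spectral embedding with rank scores

For $i\ne j$, let $r_{ij}\in[N]$ be the rank of $A_{ij}$ among the above-diagonal entries of the symmetric matrix $A$. Put $r_{ii}=0$.

**Definition 1 (Scores).** A *score* is a function $\varphi:\{0,\dots,N\}\to\mathbb R$ that is not constant on $[N]$. Its mean $\bar\varphi$, standard deviation $\sigma_\varphi$, and kurtosis are those of $\varphi(r)$ for $r$ uniform on $[N]$. Monotonicity also refers to $[N]$. The diagonal value must satisfy $|\varphi(0)-\bar\varphi|\le2\sigma_\varphi$. A *random score* is independent of $A$.

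**Algorithm 1 (Embedding with a score).** Given $A$, $\varphi$, and a dimension $d$:

1. Form the matrix $S=(\varphi(r_{ij}))$.
2. Compute orthonormal eigenvectors $\widehat U\in\mathbb R^{n\times d}$ for $\lambda_1(S),\dots,\lambda_d(S)$.
3. Return the rows of $\widehat U$ for clustering.

Write $\widehat P_d=\widehat U\widehat U^{\sf T}$ and $\widehat P=\widehat P_K$. Passing to ranks is the case $\varphi(r)=r/(N+1)$, which satisfies Definition 1 for $n\ge5$. Our second choice is the following.

**Algorithm 2 (Tree score).**

1. Put $J=\lceil\log_2N\rceil+1$.
2. Draw an independent standard normal variable $\xi_I$ for each dyadic subinterval $I$ of $[2^{J-1}]$.
3. Return $\varphi(r)=\sum_{I\ni r}\xi_I$ for $r\in[N]$, with $\varphi(0)=\bar\varphi$.

The tree score takes $O(N)$ operations to generate. It fluctuates by the same amount on every scale, so even short adjacent ranges of ranks receive different average scores.

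## 3. Matrix-valued data with hierarchical block structure

In a *blockmodel*, the entries $A_{ij}$, $i<j$, are independent with absolutely continuous distribution functions $F_{(g_i,g_j)}$. We study a distribution-free form of the hierarchical models of Clauset et al. (2008) and Balakrishnan et al. (2011). Fix an integer $K_0\ge3$.

**Definition 2 (Hierarchical blockmodels).** A blockmodel belongs to $\mathcal H_n(m,\delta)$ if it has $2\le K\le K_0$ blocks, each of size at least $m$, and the blocks are the leaves of a rooted tree with these properties.

1. Each tree node $x$ carries a distribution $F_x$, and $F_{(k,k')}$ is the distribution at the lowest common ancestor of $k$ and $k'$.
2. The distribution at each non-root node is stochastically at least as large as the distribution at its parent.
3. For independent draws $X$ from a leaf and $X'$ from its parent, $\Pr[X>X']\ge1/2+\delta$.

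### 3.1 Eigenvector preliminaries

The target of estimation is the projection $P$ onto the column space of $\Theta$. For nondecreasing $\Psi:\mathbb R\to[0,1]$, define the $K\times K$ matrix $B^\Psi_{kk'}=\int\Psi\,dF_{(k,k')}$. If $B^\Psi\succeq\beta I$ with $\beta>0$, then $\Theta B^\Psi\Theta^{\sf T}$ has the same range as $P$, and its nonzero eigenvalues are at least $\beta\min_kn_k$.

**Lemma 3 (Population eigenvalues).** *Consider a model in $\mathcal H_n(m,\delta)$ and $w>0$. If $\Psi-w\sum_kF_{(k,k)}$ is nondecreasing, then $B^\Psi\succeq w\delta I$.*

### 3.2 An example with non-overlapping uniform distributions

Take three blocks with sizes $m$, $m$, and $n-2m$, and let

$$
\begin{aligned}
F_{(1,3)}=F_{(2,3)}&=\mathsf{Unif}[0,1], & F_{(3,3)}&=\mathsf{Unif}[1,2],\\
F_{(1,2)}&=\mathsf{Unif}[2,3], & F_{(1,1)}=F_{(2,2)}&=\mathsf{Unif}[3,4].
\end{aligned}
$$

Here $\delta=1/2$. The raw mean matrix has nonzero eigenvalues at least $m$ and the noise has norm $O_{\mathbb P}(n^{1/2})$, so the raw embedding is consistent whenever $n^{1/2}\ll m\le n/3$. The two small blocks are distinguished by the unit vector

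$$
v=(1_{\mathcal G_1}-1_{\mathcal G_2})/\sqrt{2n_1}. \tag{2}
$$

**Proposition 4 (A sharp transition).** *Pass to ranks in this example, and suppose $m/n^{5/6}\to c\in(0,\infty)$. If $c>12^{-1/6}$, then $\|\widehat P-P\|=o_{\mathbb P}(1)$. If $c<12^{-1/6}$, then $\|\widehat Pv\|=o_{\mathbb P}(1)$.*

## 4. Statistical considerations for embedding

We measure error by the distance between projections, following Theorem 7 of Cape et al. (2024).

**Definition 5 (Consistency and failure).** A sequence of scores is *consistent at size $m$* if $\|\widehat P-P\|\to0$ in probability, uniformly over $\mathcal H_n(m,\delta)$. It *fails* on a sequence of three-block models with $n_1=n_2$ if both of the following hold.

- **(F1)** $\Pr[\|\widehat P-P\|\ge1/2]\to1$.
- **(F2)** If the kurtosis of the scores is bounded in probability, then $\|\widehat P_dv\|=o_{\mathbb P}(1)$ for every $d=o(n)$.

Consistency implies that approximate $k$-means mislabels a vanishing fraction of every block (Lei and Rinaldo, 2015, Lemma 5.3). In (F2), $\|\widehat P_dv\|$ is the distance between the embedded centroids of blocks 1 and 2, divided by its population value $\sqrt{2/n_1}$. So (F2) says that the centroids merge, even if the embedding dimension is greatly overestimated. All the classical scores named in Section 1 have bounded kurtosis.

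## 5. Main results

The upper bounds below hold for all $0<\delta\le1/2$. For the lower bounds, fix $0<a<1/2$ and assume

$$
n^{-a}\le\delta\le1/5. \tag{3}
$$

This range covers fixed gaps and extends almost to $\delta=n^{-1/2}$, where $m_{\rm det}=n$.

### 5.1 Deterministic and monotone scores

The first bound combines Lemma 3 with a noise bound of order $n^{1/2}$, as in Liao and Cape (2025). We include its short proof for completeness.

**Proposition 6 (Passing to ranks).** *There is an absolute constant $C$ such that, on $\mathcal H_n(m,\delta)$ with $m\ge2$, passing to ranks gives*

$$
\mathbb E\|\widehat P-P\|\le C\,(m_{\rm det}/m)^3.
$$

**Theorem 7 (Lower bound for deterministic and monotone scores).** *Assume (3), and let $m=o(m_{\rm det})$.*

*(a) Fix an integer $q\ge1$ with $2q\delta\le1$. For any $q$ sequences of deterministic scores, there is one sequence of three-block models in $\mathcal H_n(m,\delta)$ on which all $q$ fail.*

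*(b) Every sequence of random monotone scores fails on some sequence of three-block models in $\mathcal H_n(m,\delta)$.*

By part (a), trying $q$ fixed scores and keeping the best embedding does not help, since they can all miss the same pair of blocks.

### 5.2 Random scores

**Theorem 8 (The tree score).** *Consider any blockmodel with $K$ blocks of size at least $m\ge2$. Suppose $B^\Psi\succeq\beta I$ for some $\beta>0$ and some nondecreasing $\Psi:\mathbb R\to[0,1]$. For $0<\epsilon<1$, the tree score satisfies*

$$
\Pr\big[\|\widehat P-P\|>\epsilon\big]\le C_K\left(\frac{n^{1/2}\log n}{\epsilon\beta m}\right)^{1/2},
$$

*where $C_K$ depends only on $K$. On $\mathcal H_n(m,\delta)$, one may take $\beta=\delta/K$.*

The algorithm uses neither $\Psi$ nor $\beta$. An oracle who knew $\Psi$ could embed the matrix $(\Psi(A_{ij}))$ consistently when $\beta m\gg n^{1/2}$. The next theorem shows that the additional logarithm is unavoidable.

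**Theorem 9 (Lower bound for all random scores).** *Assume (3), and let $m=o(m_{\rm ran})$. Every sequence of random scores fails on some sequence of three-block models in $\mathcal H_n(m,\delta)$.*

In Theorems 7(b) and 9, the model depends on the law of the score but not on its realization.

**Corollary 10 (Resolution limits).** *Assume (3). A deterministic score that is consistent at size $m$ exists if $m/m_{\rm det}\to\infty$, and none exists if $m/m_{\rm det}\to0$. The same is true of random monotone scores. For unrestricted random scores, the statement holds with $m_{\rm ran}$ in place of $m_{\rm det}$.*

## 6. Discussion

### 6.1 Data-dependent transformations

Our lower bounds concern the embedding produced by a score that is chosen without seeing the data. They are not information-theoretic. In the example of Section 3.2, for instance, one could isolate $\mathcal G_1\cup\mathcal G_2$ and rank its entries afresh. Theorem 8 shows that a single embedding can come within a logarithm of size $n^{1/2}$ without such adaptation.

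### 6.2 The number of blocks

Three blocks suffice for every lower bound, and the constant in Proposition 6 does not depend on $K$. The constant in Theorem 8 grows polynomially in $K$. We have not determined the best dependence on $K$ for random scores.

## 7. Conclusion

For hierarchical blockmodels with a fixed gap, passing to ranks has resolution limit $n^{5/6}$, and this order is optimal among deterministic scores. Random non-monotone scores lower the limit to order $n^{1/2}\log n$ and no further. The optimal leading constants over the whole class remain open, as does exact recovery of every label with the tree score.

## Appendix A

### A.1 Technical tools

Let $Y$ be a symmetric $n\times n$ matrix with zero diagonal and independent centered entries above the diagonal. The main theorem of Latała (2005), applied to its upper triangle, gives

$$
\mathbb E\|Y\|\le Cn^{1/2}\max_{i<j}(\mathbb EY_{ij}^4)^{1/4}. \tag{4}
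$$

Suppose also that the entries are identically distributed, with variance tending to one and bounded fourth moment. Then the empirical spectral distribution of $Y/\sqrt n$ tends to the semicircle law on $[-2,2]$ (Bai and Silverstein, 2010, Chapter 2). If the entries are uniformly bounded, then $\|Y\|/\sqrt n\to2$ in probability (Füredi and Komlós, 1981).

As in Cape et al. (2024), we often condition on the set of ranks in each $\mathcal E_{kk'}$. These sets are then arranged uniformly at random within their blocks, independently across blocks.

**Lemma 11 (Random arrangements).** *Let $x_1,\dots,x_Q$ sum to zero, and put $M_4=Q^{-1}\sum_jx_j^4$. Arrange them uniformly at random on $Q$ given above-diagonal positions of a symmetric $n\times n$ matrix $X$ that is otherwise zero.*

*(a) $\mathbb E\|X\|\le Cn^{1/2}M_4^{1/4}$.*

*(b) If $Q\to\infty$ and $M_4=O(1)$, the arrangement can be coupled with $Q$ independent uniform draws from the list so that their mean squared difference is $o_{\mathbb P}(1)$.*

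*Proof.* (a) Assume $Q\ge2$. Draw an independent uniform index $\iota_e\in[Q]$ at each position $e$. For each index that occurs, choose one of its positions uniformly and set $\pi(e)=\iota_e$ there. Assign the unused indices uniformly to the remaining positions.

The construction is invariant under relabeling positions and under relabeling indices. Hence $\pi$ is a uniform bijection. Given $\pi$, the index $\iota_e$ equals $\pi(e)$ with probability $p=1-(1-1/Q)^Q>5/8$ and is otherwise uniform on the other indices. Therefore

$$
\mathbb E[x_{\iota_e}\mid\pi]=\Big(p-\frac{1-p}{Q-1}\Big)x_{\pi(e)}.
$$

The coefficient exceeds $1/4$, so Jensen's inequality and (4) give the claim.

(b) Match the sorted draws to the sorted list, breaking ties at random. This produces a uniform arrangement. Clipping both lists to $[-R,R]$ changes their root mean squared difference by $O_{\mathbb P}(1/R)$. After clipping, the mean squared difference is at most $4R^2$ times the Kolmogorov distance between the lists, and that distance is $O_{\mathbb P}(Q^{-1/2})$. Take $R=Q^{1/8}$. ∎

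Part (a) of the next lemma is a form of the Davis–Kahan bound. Part (b) is a converse.

**Lemma 12 (Subspace perturbation).** *Let $\widehat P$ be a top-$K$ spectral projection of a symmetric $n\times n$ matrix $S$, and let $P$ be an orthogonal projection of rank $K$.*

*(a) If $M$ is symmetric, has the same range as $P$, and has smallest nonzero singular value $\gamma$, then $\|\widehat P-P\|\le2\|S-M\|/\gamma$.*

*(b) If $\|\widehat P-P\|\le1/2$, then every unit vector $v$ in the range of $P$ satisfies*

$$
\|P^\perp S\|_{\rm F}\le4\sqrt n\,\|PSv\|+2\|P^\perp SP\|_{\rm F}.
$$

*Proof.* (a) The projections have equal rank, so $\|\widehat P-P\|=\|\widehat P^\perp P\|$. By Weyl's inequality,

$$
\gamma\|\widehat P^\perp P\|\le\|\widehat P^\perp M\|\le|\lambda_{K+1}(S)|+\|S-M\|\le2\|S-M\|.
$$

(b) Put $\lambda=|\lambda_K(S)|$. Each of the two projections shortens vectors in the range of the other by a factor no smaller than $\sqrt3/2$. Hence $\|PS\widehat Pv\|\ge3\lambda/4$. Also,

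$$
\|PS\widehat P^\perp v\|=\|P\widehat P^\perp S\widehat P^\perp v\|\le\lambda/4.
$$

Thus $\lambda\le2\|PSv\|$. Next, the identity

$$
P^\perp S=P^\perp S\widehat P^\perp+P^\perp SP\widehat P+P^\perp SP^\perp\widehat P
$$

gives $\|P^\perp S\|_{\rm F}\le\sqrt n\lambda+\|P^\perp SP\|_{\rm F}+\frac12\|P^\perp S\|_{\rm F}$. Combine the two bounds. ∎

### A.2 Proofs: passing to ranks

*Proof of Lemma 3.* Put $\beta_x=\int\Psi\,dF_x$, and let $1_x\in\{0,1\}^K$ indicate the leaves at or below $x$. The usual decomposition of an ultrametric matrix (Nabben and Varga, 1994) reads

$$
B^\Psi=\beta_{\rm root}1_K1_K^{\sf T}+\sum_{x\ne{\rm root}}(\beta_x-\beta_{{\rm parent}(x)})1_x1_x^{\sf T}.
$$

Every coefficient is nonnegative by stochastic ordering. For a leaf $k$, the function $\Psi-wF_k$ is nondecreasing, so the coefficient is at least

$$
w\Big(\int F_k\,dF_k-\int F_k\,dF_{{\rm parent}(k)}\Big)\ge w\delta.
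$$

Keeping only the leaf terms proves the lemma. ∎

*Proof of Proposition 6.* Let $H=N^{-1}\sum_{k\le k'}N_{kk'}F_{(k,k')}$. Given $A_{ij}$, the rank $r_{ij}$ has mean within one of $NH(A_{ij})$ and variance at most $N/4$. Therefore $\mathbb E(S_{ij}-H(A_{ij}))^2\le C/N$ for $i\ne j$. Summing these bounds and treating the diagonal separately gives

$$
S=\Theta B^H\Theta^{\sf T}+Z+E,\qquad \mathbb E\|E\|\le C, \tag{5}
$$

where $Z$ has zero diagonal and $Z_{ij}=H(A_{ij})-\mathbb EH(A_{ij})$. By (4), $\mathbb E\|Z\|\le C\sqrt n$.

Lemma 3 applies to $H$ with $w=\binom m2/N\ge m^2/(2n^2)$. The first term of (5) thus has nonzero eigenvalues at least $\delta m^3/(2n^2)$. Lemma 12(a) completes the proof. ∎

*Proof of Proposition 4.* The function $H$ maps the four distributions to uniform laws on consecutive intervals. Each interval has length equal to that distribution's share of the $N$ entries. The share of $F_{(3,3)}$ tends to one, and the others are $O(m/n)$.

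Let $M=\Theta B^H\Theta^{\sf T}$, and let $W$ be the restriction of $Z$ to $\mathcal G_3\times\mathcal G_3$. By (4) and (5),

$$
\|S-M-W\|=o_{\mathbb P}(\sqrt n).
$$

The entries of $W$ are bounded and have variance tending to $1/12$. Any fixed number of its leading singular values are therefore $(1+o_{\mathbb P}(1))\sqrt{n/3}$. Since $M$ has rank three, Weyl's inequalities give the same asymptotics for $|\lambda_3(S)|$ and $|\lambda_4(S)|$.

We have $Wv=0$ and $Mv=\gamma v$, where

$$
\gamma=m(B^H_{11}-B^H_{12})=m\,\frac{m(m-1)+m^2}{2N}\sim2c^3\sqrt n.
$$

Hence $\|Sv-\gamma v\|=o_{\mathbb P}(\sqrt n)$. If $2c^3<3^{-1/2}$, then $\gamma$ is separated from the top three eigenvalues of $S$ by a positive multiple of $\sqrt n$, so $\|\widehat Pv\|=o_{\mathbb P}(1)$. If $2c^3>3^{-1/2}$, it is likewise separated from the remaining eigenvalues, so $\|\widehat P^\perp v\|=o_{\mathbb P}(1)$.

In the basis of normalized indicators of $\mathcal G_1\cup\mathcal G_2$ and $\mathcal G_3$, the rest of $M$ has diagonal entries asymptotic to $2m$ and $n/2$, and off-diagonal entries $o(m)$. Both of its eigenvalues are much larger than $\|S-M\|=O_{\mathbb P}(\sqrt n)$. Their eigenvectors $u$ therefore satisfy $\|\widehat P^\perp u\|=o_{\mathbb P}(1)$. Finally, $2c^3=3^{-1/2}$ exactly when $c=12^{-1/6}$. ∎

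### A.3 Proofs: the tree score

*Proof of Theorem 8.* Let $\widehat B_{kk'}$ be the average of $\varphi(r_e)$ over $e\in\mathcal E_{kk'}$. Put $M=\Theta\widehat B\Theta^{\sf T}$ and $\Delta=\operatorname{diag}(\sqrt{n_k})$. Let $\gamma$ be the smallest singular value of $\Delta\widehat B\Delta$, which is the $K$th singular value of $M$.

*Noise.* Condition on $\varphi$ and the rank sets, and apply Lemma 11(a) to each block. For $r\in[N]$, the variable $\varphi(r)$ is centered normal with variance $J$ and is independent of the ranks. Averaging over $\varphi$ therefore bounds each block's expected norm by $C\sqrt{nJ}$. The diagonal of $S-M$ takes the $K$ values $\bar\varphi-\widehat B_{kk}$, each with expected magnitude at most $2\sqrt J$. Thus

$$
\mathbb E\|S-M\|\le C_K\sqrt{nJ}. \tag{6}
$$

*Signal.* Let $\widehat B^\Psi$ contain the block averages of $\Psi(A_e)$. Then $\mathbb E\|\widehat B^\Psi-B^\Psi\|_{\rm F}^2\le K^2/m^2$. Outside an event of probability at most $4K^2/(\beta m)^2$, we therefore have $\widehat B^\Psi\succeq(\beta/2)I$. Fix such a matrix $A$, with ordered entries $A_{(1)}<\dots<A_{(N)}$.

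The function $r\mapsto\Psi(A_{(r)})$ is nondecreasing with values in $[0,1]$. It is thus a convex combination of zero and the step functions $1\{r\ge t\}$. Each step function is a sum of at most $J$ distinct dyadic indicators. Consequently there are coefficients $c=(c_I)$ with

$$
\Psi(A_{(r)})=\sum_{I\ni r}c_I,\qquad 0<\|c\|\le\sqrt J.
$$

Write the Gaussian vector as $\xi=\xi^\perp+\zeta c/\|c\|$, where $\zeta$ is standard normal and independent of $\xi^\perp$. Given $\xi^\perp$,

$$
\Delta\widehat B\Delta=M_0+\frac{\zeta}{\|c\|}\,\Delta\widehat B^\Psi\Delta
$$

for a fixed symmetric matrix $M_0$. Order the eigenvalues by value. Each increases with $\zeta$ at rate at least $\beta m/(2\sqrt J)$, so it lies in $[-y,y]$ only for $\zeta$ in an interval of length at most $4y\sqrt J/(\beta m)$. The normal density is less than $1/2$, and hence

$$
\Pr[\gamma\le y]\le\frac{2Ky\sqrt J}{\beta m}+\frac{4K^2}{(\beta m)^2}. \tag{7}
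$$

By Lemma 12(a), (6), and Markov's inequality, the error probability is at most the right side of (7) plus $2C_K\sqrt{nJ}/(\epsilon y)$. Take $y=(\beta m\sqrt n/\epsilon)^{1/2}$. The last term of (7) is absorbed whenever the claimed bound is below one.

For hierarchical models, apply Lemma 3 to $\Psi=K^{-1}\sum_kF_{(k,k)}$. ∎

### A.4 Proofs: a family of hard blockmodels

Assume (3) and $m=o(m_{\rm det})$. Define

$$
\ell=(m_{\rm det}/n)^2=n^{-1/3}\delta^{-2/3}.
$$

Then

$$
n^{-1/3}\le\ell\le n^{-(1-2a)/3},\qquad \delta\,m_{\rm det}\,\ell=\sqrt n,\qquad m_{\rm ran}/m_{\rm det}=\ell\log n\to0. \tag{8}
$$

Increasing $m$ shrinks the class $\mathcal H_n(m,\delta)$. In both lower bounds we may therefore assume

$$
m\ge\sqrt n\,(\log n)^{3/4}. \tag{9}
$$

**Construction.** Let $T$ have the tent density $4\min(u,1-u)$ on $[0,1]$. Let $\omega$ be a finitely supported probability measure on pairs

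$$
(t,s)\in[5/8,7/8]\times[\ell,1/8],
$$

with at most $q$ distinct centers $t$. Here $q$ is fixed and $\theta:=2q\delta\le1$. Let $f_\pm$ be the density of $t\pm sT$, where $(t,s)\sim\omega$ is independent of $T$. Both densities are supported in $[1/2,1]$ and bounded by $2/\ell$.

The model $\mathcal M(\omega)$ has block sizes $m,m,n-2m$ and densities

$$
f_{11}=f_{22}=\theta f_++(1-\theta)f_-,\qquad f_{12}=f_-,\qquad f_{13}=f_{23}=2\cdot1_{[0,1/2]}.
$$

Choose $f_{33}$ so that the pooled density $N^{-1}\sum_{k\le k'}N_{kk'}f_{kk'}$ is uniform on $[0,1]$. This is possible for large $n$, because

$$
\rho:=\frac1N\sum_{(k,k')\ne(3,3)}N_{kk'}\|f_{kk'}\|_\infty=O\Big(\frac{m^2}{n^2\ell}+\frac mn\Big)=o(1). \tag{10}
$$

Moreover, $f_{33}=1+o(1)$ uniformly on $[0,1]$.

To verify Definition 2, place $f_{13}$ at the root, with one child carrying $f_{33}$ and another carrying $f_{12}$. The latter is the parent of blocks 1 and 2. The stochastic orderings hold for large $n$, and the gap of block 3 tends to $1/4>\delta$.

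For blocks 1 and 2, let $\alpha_i$ be the weights of the distinct centers $t_i$. A draw from $f_+$ exceeds an independent draw from $f_-$ whenever its center is at least as large. The latter event has probability

$$
\sum_{t_i\ge t_j}\alpha_i\alpha_j=\frac12+\frac12\sum_i\alpha_i^2\ge\frac12+\frac1{2q}.
$$

Their gap is therefore at least $\theta/(2q)=\delta$. Hence $\mathcal M(\omega)\in\mathcal H_n(m,\delta)$.

**Lemma 13 (Ranks in the hard model).** *The following hold under $\mathcal M(\omega)$.*

*(a) Uniformly over $r\in[N]$ and $e\in\mathcal E_{kk'}$ with $(k,k')\ne(3,3)$,*

$$
\Pr[r_e=r]\le(1+o(1))\|f_{kk'}\|_\infty/N.
$$

*(b) Let $\psi:[N]\to\mathbb R$ be deterministic with $\sum_r\psi(r)^2=O(N)$. With probability tending to one, $\max_r|A_{(r)}-r/N|\le C\sqrt{\log n}/n$ and, for all $k\le k'$,*

$$
\Big|\sum_{e\in\mathcal E_{kk'}}\psi(r_e)-\frac{N_{kk'}}N\sum_r\psi(r)f_{kk'}(A_{(r)})\Big|\le Cn\sqrt{\log n}.
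$$

*Proof.* (a) If $A_e$ had density $f_{33}$, exchangeability would bound the probability by $1/(N_{33}+1)$. Restoring its actual density multiplies this bound by at most $\|f_{kk'}\|_\infty/\inf_{[0,1]}f_{33}$.

(b) Consider $N$ independent labeled observations. Each has label $(k,k')$ with probability $N_{kk'}/N$, and then a value drawn from $f_{kk'}$. The values are independent and uniform. Given the values, the labels are independent, and a value $x$ has label $(k,k')$ with probability $N_{kk'}f_{kk'}(x)/N$.

In this experiment, the Dvoretzky–Kiefer–Wolfowitz and Hoeffding inequalities give the stated bounds outside an event of probability $O(n^{-11})$, provided $C$ is large. Conditioning on the label counts being $(N_{kk'})$ gives the labeled sample of our model. This count vector is a mode of the multinomial law, and there are at most $(N+1)^5\le n^{10}$ count vectors. The conditional failure probability is therefore $O(1/n)$. ∎

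For a score $\varphi$, put $\varphi_0=(\varphi-\bar\varphi)/\sigma_\varphi$. Define $\phi(u)=\varphi_0(\lceil Nu\rceil)$ on $(0,1]$ and $\phi=0$ elsewhere, so that $\int\phi^2=1$. The *contrast* of the score is

$$
\Gamma(t,s)=\mathbb E_T[\phi(t+sT)-\phi(t-sT)],\qquad \Gamma(\omega)=\int\Gamma\,d\omega=\int\phi\,(f_+-f_-).
$$

**Proposition 14 (Small contrast implies failure).** *If $\delta m\,\Gamma(\omega)=o_{\mathbb P}(\sqrt n)$, then the scores fail on $\mathcal M(\omega)$.*

*Proof.* It suffices to treat deterministic sequences of scores. Indeed, the conclusions are then uniform over scores with $\delta m|\Gamma(\omega)|\le\epsilon_n\sqrt n$, for any given $\epsilon_n\to0$ and, in (F2), any given kurtosis bound. The random case follows by conditioning.

Rescale so that $\sigma_\varphi=1$. Then

$$
S=\bar\varphi\,1_n1_n^{\sf T}+\varphi_0(0)I+S_0,\qquad|\varphi_0(0)|\le2,
$$

where $S_0$ has zero diagonal and off-diagonal entries $\varphi_0(r_{ij})$. Note that $\|S_0\|_{\rm F}^2=2N$. Let $b_{kk'}$ be the average of $\varphi_0(r_e)$ over $\mathcal E_{kk'}$, and let $W$ be the restriction of $S_0$ to $\mathcal G_3\times\mathcal G_3$.

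*Step 1: the noise is large.* Lemma 13(a) and (10) give

$$
\mathbb E\|S_0-W\|_{\rm F}^2=O(\rho N)=o(n^2).
$$

Since $\varphi_0$ sums to zero on $[N]$, Cauchy–Schwarz gives

$$
|b_{33}|\le\sqrt{N(N-N_{33})}/N_{33}=o(1).
$$

In particular, the scores in $\mathcal E_{33}$ have empirical variance $1+o_{\mathbb P}(1)$.

Given the rank sets, each row of $W$ is a sample without replacement. Its sum has second moment at most $n^2b_{33}^2+2n=o(n^2)$. Since $\|WP\|_{\rm F}^2$ is the average squared row sum over $\mathcal G_3$, we obtain $\|S_0P\|_{\rm F}=o_{\mathbb P}(n)$. Therefore

$$
\|P^\perp S\|_{\rm F}=(1+o_{\mathbb P}(1))\,n,\qquad\|P^\perp SP\|_{\rm F}=o_{\mathbb P}(n). \tag{11}
$$

*Step 2: the signal is small.* Work on the event of Lemma 13(b) with $\psi=\varphi_0$. A tent density $f$ of width $s\ge\ell$ is $4s^{-2}$-Lipschitz. Hence $f(A_{(\lceil Nu\rceil)})-f(u)$ is $O(s^{-2}\sqrt{\log n}/n)$, and it vanishes outside an interval of length $3s$. By Cauchy–Schwarz,

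$$
\Big|\frac1N\sum_r\varphi_0(r)f(A_{(r)})-\int\phi f\Big|\le\frac{C\ell^{-3/2}\sqrt{\log n}}n=C\delta\sqrt{\frac{\log n}n}.
$$

The same bound holds for the mixtures $f_\pm$. For $k=1,2$, we have $f_{kk}-f_{12}=\theta(f_+-f_-)$, and so

$$
m|b_{kk}-b_{12}|\le\theta m|\Gamma(\omega)|+C\delta^2m\sqrt{\frac{\log n}n}+\frac{Cn\sqrt{\log n}}m=o(\sqrt n). \tag{12}
$$

Here we used the hypothesis, the bound $\delta^2m\le n^{5/6}$, and (9).

Since $f_{13}=f_{23}$, Lemma 13(b) also gives $|b_{13}-b_{23}|=O(\sqrt{\log n}/m)$. Furthermore, $|b_{kk}|\le\sqrt{N/N_{kk}}=o(\sqrt n)$. In the basis of normalized block indicators, the coordinates of $PS_0v$ are

$$
\pm\frac{m(b_{kk}-b_{12})-b_{kk}}{\sqrt2}\quad(k=1,2),\qquad\sqrt{\frac{mn_3}2}\,(b_{13}-b_{23}).
$$

Because $v\perp1_n$, it follows that $\|PSv\|=o_{\mathbb P}(\sqrt n)$. Together with (11), this violates the inequality of Lemma 12(b) with probability tending to one. Thus (F1) holds.

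*Step 3: removing the split.* From now on, assume that the kurtosis is bounded. Put $\mathcal G=\mathcal G_1\cup\mathcal G_2$. Obtain $S^*$ from $S$ by replacing every entry in $\mathcal G\times\mathcal G$ with $\bar\varphi+b_{12}$.

By Lemma 13(a), the average of $\varphi_0(r_e)^4$ is $O_{\mathbb P}(1/\ell)$ in each of the three blocks being replaced. By Lemma 11(a), their centered parts have norm

$$
O_{\mathbb P}(m^{1/2}\ell^{-1/4})=O_{\mathbb P}\big(\sqrt{nm/m_{\rm det}}\big)=o_{\mathbb P}(\sqrt n).
$$

Step 2 controls their means and the diagonal. Hence

$$
\|S-S^*\|=o_{\mathbb P}(\sqrt n). \tag{13}
$$

The law of $S^*$ is invariant under permutations of $\mathcal G$. Averaging $vv^{\sf T}$ over these permutations gives $(2m-1)^{-1}$ times the projection onto zero-sum vectors supported on $\mathcal G$. Let $\mu$ be the average, over $i\in\mathcal G$, of the spectral measures of $S^*/\sqrt n$ at the coordinate vectors $e_i$. For every bounded measurable $h\ge0$, we obtain

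$$
\mathbb E\,v^{\sf T}h(S^*/\sqrt n)\,v\le\frac{2m}{2m-1}\,\mathbb E\int h\,d\mu. \tag{14}
$$

*Step 4: the measure $\mu$ avoids the spectral edge.* By Step 1, Lemma 11(b), and the Hoffman–Wielandt inequality, the empirical spectral distribution of $W/\sqrt n$ tends in probability to the semicircle law. Denote the Stieltjes transform of that law by $G(z)$, using the kernel $(x-z)^{-1}$.

Let $\tau$ be the empirical variance of the scores in $\mathcal E_{13}\cup\mathcal E_{23}$. Since $f_{13}\le2$, Lemma 13(b) with $\psi=\varphi_0^2$ gives $\tau\le2+o_{\mathbb P}(1)$. By Lemma 13(a), their centered fourth moment is $O_{\mathbb P}(1)$. Given their set of ranks, these scores are uniformly arranged on $\mathcal G\times\mathcal G_3$, independently of $W$.

Fix $z$ with $\operatorname{Im}z>0$. By the resolvent identity, adding a symmetric matrix $E$ to $S^*$ changes the Stieltjes transform of $\mu$ by at most

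$$
C_z\min\Big\{\frac{\operatorname{rank}E}m,\ \frac{\|E\|}{\sqrt n},\ \frac{\|E\|_{\rm F}}{\sqrt{mn}}\Big\}.
$$

Use the first bound to remove the block-constant terms, the second to remove the diagonal, and the third with Lemma 11(b). At a cost of $o_{\mathbb P}(1)$, we may thus replace $S^*$ by

$$
X=\begin{pmatrix}0&Y\\Y^{\sf T}&W\end{pmatrix}.
$$

Conditionally, the entries of $Y$ are independent and identically distributed, with mean zero, variance $\tau$, and fourth moment $O_{\mathbb P}(1)$.

For $i\in\mathcal G$, let $y_i$ be column $i$ of $X$ without its diagonal entry. Let $R_i$ be the resolvent at $z$ of $X/\sqrt n$ with row and column $i$ deleted. The Schur complement formula gives

$$
\big((X/\sqrt n-z)^{-1}\big)_{ii}=-\big(z+n^{-1}y_i^{\sf T}R_iy_i\big)^{-1}.
$$

The vector $y_i$ is conditionally independent of $R_i$. The normalized quadratic form has conditional variance $O_{\mathbb P}(1/n)$. Since $m=o(n)$, its conditional mean is $\tau G(z)+o_{\mathbb P}(1)$. The diagonal resolvent entries are bounded and identically distributed, so averaging over $i$ yields

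$$
\int\frac{d\mu(x)}{x-z}=-\frac1{z+\tau G(z)}+o_{\mathbb P}(1). \tag{15}
$$

The main term is the Stieltjes transform of a probability measure $\mu_\tau$ that depends weakly continuously on $\tau$. For $0\le\tau<2$, this transform is analytic across $\{|x|>2\}$ and bounded near $\pm2$, because $|G|\le1$. For $\tau=2$, the measure is the arcsine law on $[-2,2]$. In all these cases $\mu_\tau\{|x|\ge2\}=0$. By compactness,

$$
\eta(\epsilon):=\sup_{0\le\tau\le2}\mu_\tau\{|x|\ge2-2\epsilon\}\longrightarrow0\qquad\text{as }\epsilon\downarrow0. \tag{16}
$$

*Step 5: conclusion.* Fix a small $\epsilon>0$ and a smooth function $h$ with

$$
1\{|x|\ge2-\epsilon\}\le h(x)\le1\{|x|\ge2-2\epsilon\}.
$$

The matrix $S$ differs from $W$ by a matrix of rank $o(n)$ plus one of bounded norm, so $S/\sqrt n$ also obeys the semicircle law. For $d=o(n)$, it follows that $|\lambda_d(S)|\ge(2-\epsilon)\sqrt n$ with probability tending to one. On that event,

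$$
\|\widehat P_dv\|^2\le v^{\sf T}h(S/\sqrt n)v=v^{\sf T}h(S^*/\sqrt n)v+o_{\mathbb P}(1).
$$

The equality uses (13) and the fact that the smooth, compactly supported function $1-h$ is operator Lipschitz. By (14) and (15), $\limsup\mathbb E\|\widehat P_dv\|^2\le\eta(\epsilon)$. Now (16) gives (F2). ∎

### A.5 Proofs: lower bounds

It remains to choose $\omega$ so that the contrast is small.

*Proof of Theorem 7.* Let $p$ be the density of $5/8+T/4$, which is $64$-Lipschitz. For every score,

$$
\Big|\int p(t)\Gamma(t,\ell)\,dt\Big|=\Big|\int\phi(u)\,\mathbb E_T[p(u-\ell T)-p(u+\ell T)]\,du\Big|\le64\ell, \tag{17}
$$

because $\mathbb ET=1/2$ and $\int|\phi|\le1$. By (8), $\delta m\ell=o(\sqrt n)$. Proposition 14 therefore applies to any contrast of order $\ell$.

(a) The contrasts of the $q$ scores trace a continuous curve

$$
t\mapsto(\Gamma_1(t,\ell),\dots,\Gamma_q(t,\ell)),\qquad t\in[5/8,7/8].
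$$

Its average under $p$ lies in its convex hull. By the Fenchel–Bunt theorem, every point in the convex hull of a connected subset of $\mathbb R^q$ is a convex combination of at most $q$ of its points (Eggleston, 1958, Theorem 18). Hence there is a measure $\omega$ with at most $q$ atoms $(t_i,\ell)$ such that $|\Gamma_j(\omega)|\le64\ell$ for all $j\le q$. All $q$ scores fail on $\mathcal M(\omega)$.

(b) For a monotone score, $\Gamma(t,\ell)$ has constant sign on $[5/8,7/8]$. Thus (17) and Fubini's theorem give $\int p(t)\,\mathbb E_\varphi|\Gamma(t,\ell)|\,dt\le64\ell$. Choose a deterministic $t$ with $\mathbb E_\varphi|\Gamma(t,\ell)|\le64\ell$. Take $q=1$, and let $\omega$ be the point mass at $(t,\ell)$. ∎

*Proof of Theorem 9.* By (8), $m=o(m_{\rm det})$, so the construction of Section A.4 applies. Let $\mathcal S$ be the set of integer powers of two in $[\ell,1/8]$. Its size $L$ is at least $c\log n$ for large $n$, where $c>0$ depends only on $a$. Let $\omega_t$ be uniform on $\{t\}\times\mathcal S$. It has one center, so we take $q=1$.

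As a function of $t\in\mathbb R$, the contrast $\Gamma(\omega_t)$ is obtained from $\phi$ by the Fourier multiplier

$$
y\longmapsto\frac{2\mathrm i}L\sum_{s\in\mathcal S}\mathbb E\sin(syT).
$$

The tent density has total variation four. Integration by parts and the bound $|\sin x|\le|x|$ therefore give

$$
|\mathbb E\sin(xT)|\le\min\{|x|,4/|x|\}.
$$

These bounds sum to at most eight along any dyadic progression, so the multiplier has modulus at most $16/L$. By Plancherel's theorem, every score satisfies

$$
\int_{\mathbb R}\Gamma(\omega_t)^2\,dt\le256/L^2.
$$

Average over the random score. By Fubini's theorem, some deterministic $t\in[5/8,7/8]$ has $\mathbb E_\varphi\Gamma(\omega_t)^2\le1024/L^2$. For this $t$,

$$
\frac{\delta m\,\Gamma(\omega_t)}{\sqrt n}=O_{\mathbb P}\Big(\frac m{m_{\rm ran}}\Big)=o_{\mathbb P}(1).
$$

Proposition 14 completes the proof. ∎

Corollary 10 follows by combining Proposition 6 with Theorems 7, 8, and 9.
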